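# Deterministic Latent Semantic Indexing in Almost Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Semantic Indexing (LSI) replaces a sparse data matrix by an approximation of rank $k$. Zhang and Zhu compute one deterministically from the longest columns, with an excess error of at most $2\sqrt k$ times the squared norm of the discarded columns. We reduce this factor to any $\varepsilon>0$ by adding $O(k/\varepsilon^2)$ rescaled columns. For every fixed $\eta>0$, we find these columns with $O(\varepsilon^{-2}(k/\varepsilon)^\eta)$ operations per non-zero entry, plus $\mathrm{poly}(k/\varepsilon)$ operations per row and column. The algorithm is explicit, uses no randomness, and is correct on every input.

## 1 Introduction

A text collection is commonly stored as a matrix $A\in\mathbb R^{m\times n}$, with a row for each document and a column for each term. Its number of non-zero entries, $\mathrm{nnz}(A)$, is usually far below $mn$. LSI [14] replaces $A$ by its best rank $k$ approximation $A_k$, which is expensive to compute for large collections.

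Zhang and Zhu [25] instead take the top $k$ left singular vectors $\widehat U_k$ of the $s$ longest columns of $A$. If these columns carry a fraction $p$ of $\|A\|_F^2$, they prove that $D^*=\widehat U_k\widehat U_k^TA$ satisfies

$$\|A-D^*\|_F^2\le\|A-A_k\|_F^2+2\sqrt k\,(1-p)\|A\|_F^2 .\tag{1}$$

In this paper we add $O(k/\varepsilon^2)$ rescaled columns to their sketch and obtain, with the same $p$,

$$\|A-D^*\|_F^2\le\|A-A_k\|_F^2+\varepsilon\,(1-p)\|A\|_F^2 .\tag{2}$$

For every fixed $\eta>0$ there is a constant $C$ such that our deterministic algorithm runs in time

$$O\!\left(\mathrm{nnz}(A)\,\varepsilon^{-2}(k/\varepsilon)^{\eta}+(m+n)(k/\varepsilon)^{C}+ms^2\right).\tag{3}$$

The bound (2) alone can be reached by random sampling [15, 17], or deterministically in polynomial time [10, 12]. Our contribution is to reach it in time (3) without randomness. The published deterministic algorithms that we know need at least a fixed power of $k$ operations per non-zero entry in the worst case, even for $s=0$ and constant $\varepsilon$. Here the exponent of $k$ is arbitrarily small.

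The idea is to hash the sparse columns into short dense vectors, whose inner products can be found by fast matrix multiplication. Any single hash function fails on some input, so we distribute all the seeds of a small family among the columns. We then prove that, for every $k$-dimensional subspace, most seeds work for all the columns that could have been assigned to them.

Section 2 collects the tools, Section 3 gives the algorithm, and Section 4 proves (2) and (3). Section 5 shows that column lengths alone cannot give (2). Sections 6 and 7 discuss earlier work and remaining questions.

## 2 Preliminary

We write $|\cdot|$ for the length of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Logarithms have base two. Constants in $O(\cdot)$ depend only on $\eta$. As in [25], we count arithmetic operations and charge cubic time for a small eigen-decomposition.

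For two matrices with $m$ rows, define

$$\Delta(X,X')=\max_U\Big|\,\|U^TX\|_F^2-\|U^TX'\|_F^2\,\Big| ,$$

where $U\in\mathbb R^{m\times k}$ ranges over matrices with orthonormal columns. This quantity obeys the triangle inequality and is subadditive under concatenation of columns.

The first lemma is due to Lotti and Romani [23]. We include a short proof in the style of [13].

**Lemma 1.** *For every fixed $c\ge1$ there is a constant $C_1$ such that, for $X,Y\in\mathbb R^{N\times g}$, the product $X^TY$ can be computed in time $O(Ng^{1+1/c}+g^{C_1})$.*

*Proof.* Let $F$ be a vector space over $\mathbb F_2$ with a set $F^*$ of $q\ge 8^c$ non-zero elements, and let $G=(F\times F)^q$. First consider matrices with columns indexed by $F^*$ and rows indexed by the $q^{2q-1}$ pairs $(a,w)$, where $a\in[q]$ and $w\in(F^*\times F^*)^{q-1}$.

Define two functions on $G$. The first takes the value $X_{(a,w),j}$ at the word obtained by inserting $(j,0)$ into $w$ at position $a$. The second takes the value $Y_{(a,w),l}$ at the word obtained by inserting $(0,l)$. Both vanish elsewhere.

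A word of the first kind and a word of the second kind differ at both insertion positions. Hence the convolution, at the word with $(j,l)$ in position $a$ and zeros elsewhere, equals $\sum_wX_{(a,w),j}Y_{(a,w),l}$. Summing over $a$ gives $X^TY$. The Walsh–Hadamard transform computes the convolution bilinearly with $(q+1)^{2q}<8q^{2q}$ multiplications.

Recursing to depth $u$ handles matrices of size $q^{(2q-1)u}\times q^u$ with $O(8^u)$ operations per entry. Take $u=\lceil\log_qg\rceil$, pad with zeros, and cut the rows into batches of this size. □

Cohen, Nelson and Woodruff [12, Section 4], extending [4], proved the following. Given $Z$, $k\ge1$ and $0<\delta<1/2$, a deterministic polynomial-time algorithm finds a non-negative diagonal matrix $\Omega$ with $O(k/\delta^2)$ non-zero entries such that

$$\|Z(\Omega-I)Z^T\|_2\le\delta\left(\|Z\|_2^2+\|Z\|_F^2/k\right).\tag{4}$$

**Lemma 2.** *Let $Y=[y_1,\dots,y_g]$ and $0<\delta\le1$. Given $Y^TY$ and up to three non-negative vectors $a\in\mathbb R^g$, one can find in time $g^{O(1)}$ weights $\omega_j\ge0$, of which $O(k/\delta^2)$ are non-zero, with the following properties. Each given vector satisfies $\sum_j\omega_ja_j\le(1+\delta)\sum_ja_j$, and every matrix $\Psi$ with $k$ columns satisfies*

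$$\Big|\sum_j(\omega_j-1)|\Psi^Ty_j|^2\Big|\le\delta\|\Psi\|_2^2\|Y\|_F^2 .$$

*Proof.* If $g\le k/\delta^2$, take all weights equal to one. Otherwise let $M=YY^T+(\|Y\|_F^2/k)I$. Form $Z$ by appending to $M^{-1/2}Y$ one row $\big(\sqrt{a_j/\sum_l a_l}\big)_j$ for each given $a$. If $Y$ or some $a$ is zero, omit the corresponding part.

We have $\|Z\|_2^2\le4$ and $\|Z\|_F^2\le k+3$. Thus (4), with accuracy $\delta/16$, gives $\|Z(\Omega-I)Z^T\|_2\le\delta/2$. The appended rows give the first property. The second follows from

$$\pm Y(\Omega-I)Y^T\preceq\tfrac\delta2M,\qquad \mathrm{Tr}(\Psi^TM\Psi)\le2\|\Psi\|_2^2\|Y\|_F^2 .$$

Finally, (4) is unchanged if $Z$ is replaced by the $g\times g$ matrix $(Z^TZ)^{1/2}$, which can be computed from the given data. □

Repeated halving, as in [8], now gives a slower algorithm that we will use on a thinned matrix.

**Lemma 3.** *Let $0<\gamma\le1/4$ and $L=\Theta(k/\gamma^2)$. For $X\in\mathbb R^{m\times n}$, one can find a matrix $X'$ of $O(L)$ rescaled columns of $X$ with $\Delta(X,X')=O(\gamma\|X\|_F^2)$ in time $O(L\,\mathrm{nnz}(X)+(m+n)L^{O(1)})$.*

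*Proof.* Say that a column has *class* $u$ if its number of non-zeros lies in $[2^u,2^{u+1})$. Every application of Lemma 2 below takes $Y$ to be a set of current columns and $a_j=|y_j|^2$. It then rescales the columns by $\sqrt{\omega_j}$.

Treat each class separately, in rounds $t=1,2,\dots$. Let $b_t=\Theta(Lt^4)$ be at least twice the number of columns that Lemma 2 can retain at accuracy $\gamma/t^2$. If at least $b_t$ columns remain, divide them into groups of size between $b_t$ and $2b_t$, and reduce each group at that accuracy. Otherwise reduce them once at accuracy $\gamma$ and stop. At the end, reduce the survivors of all classes together at accuracy $\gamma$.

For each class the accuracies sum to less than $4\gamma$, so its squared Frobenius norm grows by a factor of at most $e^{4\gamma}$. The error bound follows.

A class of $n_u$ columns costs $O(2^{-t}n_u(2^ub_t+b_t^{O(1)}))$ in round $t$, and these costs sum to the stated bound. In the final step, an inner product between columns of classes $u\le u'$ costs $O(2^u)$ once the second column is spread into an array. The last Gram matrix therefore costs $O(mL^2)$, and the last reduction costs $(L\log 2m)^{O(1)}=O(mL^{O(1)})$. □

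**Lemma 4.** *Let $q$ be even. After padding with zeros, $N$ non-negative numbers with sum $\mu$ can be divided in time $O(N+q)$ into sets $I_0,I_1,\dots$ of size $q$ such that $\sum_{\beta\ge1}\max I_\beta\le2\mu/q$.*

*Proof.* Pad the list to $q$ times a power of two, and denote its decreasing rearrangement by $v_1,v_2,\dots$. Repeated median selection separates the ranks $(q2^u,q2^{u+1}]$, for $u\ge0$, in linear total time. Divide each such range into $2^u$ sets, and let $I_0$ hold the first $q$ ranks. The maxima for $\beta\ge1$ sum to at most $\sum_u2^uv_{q2^u}$. The claim follows because $q2^{u-1}v_{q2^u}$ is at most the sum over the ranks $(q2^{u-1},q2^u]$. □

## 3 Algorithm

Let $X$ be $A$ without its $s$ longest columns. Denote its columns by $x_j$, and put

$$\mu=\|X\|_F^2=(1-p)\|A\|_F^2 .$$

The computation has two stages:

1. thin out $X$ by applying Lemma 2 to hashed versions of its columns;
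2. apply Lemma 3 to the survivors, restore the $s$ longest columns, and compute a truncated SVD.

**Parameters.** Fix an integer $c\ge\max\{3,10/\eta\}$. Let $\gamma=\varepsilon/c'$, where the constant $c'\ge4$ is chosen in the proof of Theorem 1. Let $L$ be the least power of two with $L\ge k/\gamma^2$, and set

$$g=L^2,\qquad K=L^3,\qquad d=\lceil\gamma^{-2}K^{1/c}\rceil,\qquad B=K^b .$$

The integer $b$ depends only on $c$. It is large enough for Lemma 6 below and for the inequality $B/K\ge g^{C_1}$. Note that $k,d\le K$.

**Blocks.** Apply Lemma 4 with $q=B$ to the squared lengths of the rows of $X$. This divides the rows into blocks $0,1,2,\dots$. If $\rho_\beta$ is the largest squared row length in block $\beta$, then

$$\sum_{\beta\ge1}\rho_\beta\le2\mu/B .\tag{5}$$

**Seeds.** Take the smallest field of characteristic two with at least $2dB$ elements, and assign distinct field elements to the pairs $(r,i)\in[d]\times[B]$. A *seed* is a polynomial of degree less than $8c$ over this field. There are $T=L^{O(1)}$ seeds. The *label* of $(r,i)$ consists of the first $1+\log B$ bits of the polynomial's value there. For a uniformly chosen seed, the labels are uniform and $8c$-wise independent.

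Apply Lemma 4 with $q=T$ to the squared lengths of the columns of $X$. The columns in $I_0$ get no seed. In every other set, give the $T$ columns the $T$ different seeds. For each seed $\tau$ we then have

$$\sum_{j\text{ with seed }\tau}|x_j|^2\le2\mu/T .\tag{6}$$

**Pieces.** A *piece* is the restriction of a seeded column to a block $\beta\ge1$. It is *active* if it has at least $B/K$ non-zeros. Its *width* $h$ is then its number of non-zeros rounded up to a power of two. Thus $B/K\le h\le B$, and there are $1+\log K$ possible widths.

**Hash tables.** Every row outside block $0$ receives $d$ *offsets* in $\{0,1\}^{\log B}$, chosen in Lemma 5. The offsets are shared by all seeds.

Fix a seed, a block and a width $h$, and number the rows of the block from $1$ to $B$. The first bit of the label of $(r,i)$ defines a sign $\zeta_r(i)$. The other bits, added modulo two to the $r$-th offset of row $i$, form an *address*. Its first $\log h$ bits define a bucket $H_r(i)$.

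Let $\Phi_r\in\mathbb R^{h\times B}$ have the entry $\zeta_r(i)$ at position $(H_r(i),i)$ and zeros elsewhere. Let $\Phi\in\mathbb R^{dh\times B}$ be the stack of $\Phi_1,\dots,\Phi_d$, divided by $\sqrt d$.

For $x\in\mathbb R^B$ and $i$ in its support, the *load* $\ell_{r,i}\ge1$ is the number of indices $l$ in the support with $H_r(l)=H_r(i)$. Define

$$\ell_i=\max_r\ell_{r,i},\qquad \nu(x)^2=\sum_ix_i^2\left(\ell_i+K^{1/c}\right).$$

For an active piece, these quantities always refer to its own seed, block and width.

**Lemma 5.** *In time $O((\mathrm{nnz}(X)+m)\,d\log B+L^{O(1)})$ one can choose the offsets so that, for every $r$, we have $\sum x_i^2\ell_{r,i}^c=O(\mu)$. The sum is over the non-zero entries of all active pieces.*

*Proof.* Fix $r$. With independent uniform offsets, $\ell_{r,i}-1$ is binomial with mean at most one. The sum therefore has expectation $O(\mu)$. Use the method of conditional expectations [2], fixing the first bit of every offset, then the second bit of every offset, and so on.

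While the $u$-th bits are being fixed, divide the support of each active piece with $\log h\ge u$ into cells according to the first $u-1$ address bits. An entry in a cell has its $u$-th bit equal to $0$, equal to $1$, or undecided. For each of the three kinds, store the number of entries and the sum of their squares.

The cell's conditional expected contribution is a linear combination of these three sums. Its coefficients depend only on the three counts and on $\log h-u$, so they can be tabulated in time $L^{O(1)}$. Fixing a bit for one row changes one cell for each active entry of that row. Comparing the two choices, and splitting the cells afterwards, takes constant time per entry and bit. □

**Encoding.** The *encoding* $y_j$ of a seeded column begins with block $0$ of $x_j$. It then has one slot of $dh$ coordinates for each pair $(\beta,h)$. The slot contains $\Phi x$ if the piece $x$ in block $\beta$ is active with width $h$. Otherwise it is zero and is not stored.

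Let $\nu_j^2$ be the sum of $\nu(x)^2$ over the active pieces of column $j$. The Cauchy–Schwarz inequality gives $|\Phi_rx|^2\le\sum_ix_i^2\ell_{r,i}$. Since $\ell_i^c\le\sum_r\ell_{r,i}^c$, Hölder's inequality and Lemma 5 give $\sum x_i^2\ell_i=O(d^{1/c}\mu)$. Hence

$$\sum_j|y_j|^2=O(\mu),\qquad \sum_j\nu_j^2=O(K^{1/c}\mu)=O(d\gamma^2\mu).\tag{7}$$

---

**Input:** $A\in\mathbb R^{m\times n}$, integers $1\le k\le m$ and $0\le s\le n$, and $0<\varepsilon\le1$.

**Output:** $S$, $\widehat U_k$, $\widehat\Sigma_k$ and $\widehat W\in\mathbb R^{k\times n}$.

- Set aside the $s$ longest columns. For the remaining matrix $X$, compute the blocks, seeds, offsets and encodings.
- Collect the non-zero seeded columns into groups of $g$ columns with the same seed and the same class (as in Lemma 3). Fewer than $g$ columns remain for each seed and class.
- In each group, compute the Gram matrix of the encodings. Apply Lemma 2 with $\delta=\gamma/\log K$ and the vectors $(1)_j$, $(|x_j|^2)_j$ and $(\nu_j^2)_j$. Give weight $\omega_j=1$ to all ungrouped columns of $X$.
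- Let $X'$ consist of the non-zero columns $\sqrt{\omega_j}\,x_j$. Apply Lemma 3 to $X'$, and append the $s$ longest columns to obtain $S$.
- Compute the top $k$ left singular vectors $\widehat U_k$ and singular values $\widehat\Sigma_k$ of $S$.
- Compute the matrices $\Psi_\tau$ of Lemma 7 for $U=\widehat U_k$. A column $x_j$ with seed $\tau$ contributes the column $\Psi_\tau^Ty_j$ to $\widehat W$. Every other column $a$ of $A$ contributes $\widehat U_k^Ta$.

**Figure 1. The deterministic LSI algorithm.**

---

## 4 Analysis

### 4.1 Error Bound

The sketch approximates the variance captured by every $k$-dimensional subspace. The algorithm also returns both factors of an approximation, so the product $\widehat U_k^TA$ need not be formed.

**Theorem 1.** *For every input, the algorithm in Figure 1 returns a matrix $S$ with $s+O(k/\varepsilon^2)$ columns such that $\Delta(A,S)\le\frac\varepsilon3(1-p)\|A\|_F^2$. Moreover, $D^*=\widehat U_k\widehat U_k^TA$ satisfies*

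$$\|A-D^*\|_F^2\le\|A-\widehat U_k\widehat W\|_F^2\le\|A-A_k\|_F^2+\varepsilon(1-p)\|A\|_F^2 .$$

The main step is the following lemma. In it, the sparse vector $x$ may depend on the seed.

**Lemma 6.** *Fix a block and its offsets. Let $V\in\mathbb R^{B\times k}$ have $\|V\|_2\le1$ and rows of squared length at most $K/B$. One can compute in time $L^{O(1)}$ a set of* good *seeds, containing all but at most $T/K$ seeds, with the following property. For every good seed and every width $h$, we have $\|\Phi V\|_2^2\le2$, and every $x\in\mathbb R^B$ with at most $h$ non-zeros satisfies*

$$|V^T(\Phi^T\Phi-I)x|=O\big(\nu(x)/\sqrt d\big).\tag{8}$$

*Proof.* Fix $h$ and choose the seed uniformly. Adding fixed offsets preserves uniformity and $8c$-wise independence. Every expectation below involves at most $8c$ labels per term, so it can be evaluated as if all labels were independent.

For $i\ne l$ and $z\in\mathbb R^B$, define

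$$\chi_r(i,l)=\zeta_r(i)\zeta_r(l)\,\mathbf 1[H_r(i)=H_r(l)],\qquad e_{r,i}(z)=\sum_{l\ne i}\chi_r(i,l)z_l .$$

Thus $e_{r,i}(z)$ is the $i$-th coordinate of $(\Phi_r^T\Phi_r-I)z$. It has mean zero and variance at most $|z|^2/h$.

*Step 1: the individual tables.* The $(a,a')$ entry of $V^T(\Phi_r^T\Phi_r-I)V$ has second moment

$$\frac1h\sum_{i<l}(V_{ia}V_{la'}+V_{la}V_{ia'})^2\le\frac2h .$$

By Markov's inequality, except with probability $2dk^2/h\le2K^4/B$,

$$\|\Phi_rV\|_2^2\le2\quad\text{for all }r.\tag{9}$$

This also gives $\|\Phi V\|_2^2\le2$.

*Step 2: a polynomial that controls all directions.* Define

$$P_i(z)=\sum_{r_1,\dots,r_c\text{ distinct}}\ \prod_{t=1}^ce_{r_t,i}(z),\qquad f(w)=\sum_{i=1}^BP_i(Vw)^2 .$$

Two products in $P_i$ are uncorrelated unless they use the same set of tables. For a unit vector $w$, it follows that

$$\mathbb E f(w)\le c!\,B(d/h)^c .\tag{10}$$

Expand $f(w)=\sum_{a\in[k]^{2c}}f_a\,w_{a_1}\cdots w_{a_{2c}}$ by multiplying out, without collecting equal monomials. Each $f_a$ is a sum of at most $d^{2c}$ expressions of the form

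$$\sum_i\ \sum_{l_1,\dots,l_{2c}\ne i}\ \prod_{t=1}^{2c}\chi_{r_t}(i,l_t)\,V_{l_ta_t}.\tag{11}$$

We bound the variance of (11). In each summand, the product of the entries of $V$ has absolute value at most $(K/B)^c$. Two summands with disjoint sets of row indices are independent.

Suppose instead that two summands share a row index and use $v\le4c+1$ distinct row indices in total. Their collision conditions form a connected graph on these indices. Removing the leaves of a spanning tree one at a time shows that all the conditions hold with probability at most $h^{1-v}$. If the two summands separately use $v_1$ and $v_2$ indices, the product of their separate collision probabilities is at most $h^{2-v_1-v_2}\le h^{1-v}$. Their covariance is therefore at most $2(K/B)^{2c}h^{1-v}$ in absolute value.

There are $O(B^v)$ such pairs for each $v$, and $B/h\le K$. Hence (11) has variance $O(K^{6c}B^{1-2c})$, and

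$$\mathbb E\sum_a(f_a-\mathbb Ef_a)^2=O\big(k^{2c}d^{4c}K^{6c}B^{1-2c}\big).$$

Except with probability $O(K^{12c}/B)$, we therefore have

$$\sum_a(f_a-\mathbb Ef_a)^2\le B^{2-2c}.\tag{12}$$

When (12) holds, Cauchy–Schwarz gives $|f(w)-\mathbb Ef(w)|\le B^{1-c}\le B(d/h)^c$ for all unit $w$ at once. Together with (10), this yields

$$f(w)\le(c!+1)\,B(d/h)^c\quad\text{for all unit }w.\tag{13}$$

Call a seed good if (9) and (12) hold for every width. If $b$ is large enough, a union bound shows that at most a $1/K$ fraction of the seeds are not good. Both conditions can be checked in time $L^{O(1)}$, with $\mathbb Ef_a$ obtained by averaging over all seeds.

*Step 3: arbitrary sparse vectors.* Fix a good seed, a unit vector $w$ and a vector $x$ with support $I$, where $|I|\le h$. Put $z=Vw$, suppress the argument $z$, and write

$$\alpha_i=\sum_re_{r,i},\qquad \lambda_i=\Big(\sum_re_{r,i}^2\Big)^{1/2}.$$

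The expansion of an elementary symmetric polynomial in power sums reads

$$P_i=\sum_{\pi\in\mathfrak S_c}\mathrm{sgn}(\pi)\prod_{\text{cycles }o\text{ of }\pi}\ \sum_re_{r,i}^{|o|}.$$

The identity permutation contributes $\alpha_i^c$. If $\alpha_i^2\ge2\,c!\,\lambda_i^2$, every other term has absolute value at most $|\alpha_i|^{c-2}\lambda_i^2$, so $|P_i|\ge|\alpha_i|^c/2$. In all cases,

$$|\alpha_i|\le\sqrt{2\,c!}\;\lambda_i+2|P_i|^{1/c}.\tag{14}$$

For the first term, note that $e_{r,i}^2\le2(\Phi_rz)_{H_r(i)}^2+2z_i^2$. The bucket $H_r(i)$ contains exactly $\ell_{r,i}$ indices of $I$. By (9),

$$\sum_{i\in I}e_{r,i}^2/\ell_{r,i}\le2|\Phi_rz|^2+2|z|^2\le6 .$$

Consequently,

$$\sum_{i\in I}|x_i|\lambda_i\le\Big(\sum_{i\in I}x_i^2\ell_i\Big)^{1/2}\Big(\sum_{i\in I}\lambda_i^2/\ell_i\Big)^{1/2}\le\sqrt{6d}\,\nu(x).$$

For the second term, Hölder's inequality and (13) give

$$\sum_{i\in I}|P_i|^{2/c}\le h^{1-1/c}f(w)^{1/c}=O(dK^{1/c}),$$

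so $\sum_{i\in I}|x_i||P_i|^{1/c}=O(\sqrt d\,\nu(x))$. Since

$$w^TV^T(\Phi^T\Phi-I)x=\frac1d\sum_{i\in I}x_i\alpha_i ,$$

these estimates and (14) prove (8). □

We now combine the blocks. The next lemma recovers the coordinates of the columns in any $k$-dimensional subspace from their encodings.

**Lemma 7.** *Let $U\in\mathbb R^{m\times k}$ have orthonormal columns. One can compute in time $O(mL^{O(1)})$ matrices $\Psi_\tau$, each with $k$ columns and $\|\Psi_\tau\|_2^2=O(\log K)$, such that every column $x_j$ with seed $\tau$ satisfies*

$$U^Tx_j-\Psi_\tau^Ty_j=u_j+u_j',\qquad |u_j|^2=O(\nu_j^2/d),\qquad \sum_j|u_j'|^2\le18k\mu/K .$$

*Proof.* Extend $U$ by zeros on the padded rows, and let $U_\beta$ be its restriction to block $\beta$. For $\beta\ge1$, write $U_\beta=Q_\beta R_\beta$, where $Q_\beta$ has $k$ orthonormal columns. Call a row *heavy* if its squared length in $Q_\beta$ exceeds $K/B$. Each block has at most $kB/K$ heavy rows. Let $V_\beta$ be $Q_\beta$ with these rows set to zero, and apply Lemma 6 to $V_\beta$.

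The matrix $\Psi_\tau$ begins with $U_0$. Its slot $(\beta,h)$ contains $\Phi V_\beta R_\beta$ if $\tau$ is good for block $\beta$, and zero otherwise. For a unit vector $w$ we have $|U_0w|^2+\sum_{\beta\ge1}|R_\beta w|^2=1$. Thus $\|\Psi_\tau\|_2^2\le2(1+\log K)$.

Let $x_{j\beta}$ be the piece of $x_j$ in block $\beta$, and set

$$u_j=\sum_\beta R_\beta^TV_\beta^T(I-\Phi^T\Phi)x_{j\beta},$$

summing over the active pieces in blocks for which $\tau$ is good. By (8) and Cauchy–Schwarz, every unit $w$ satisfies

$$|w^Tu_j|\le O(d^{-1/2})\sum_\beta|R_\beta w|\,\nu(x_{j\beta})=O(\nu_j/\sqrt d).$$

The remaining errors $u_j'$ are the columns of $U^T(E_1+E_2+E_3)$, where:

- $E_1$ contains the inactive pieces;
- $E_2$ contains the heavy-row entries of active pieces whose seed is good for their block;
- $E_3$ contains the active pieces whose seed is not good for their block.

An inactive piece has fewer than $B/K$ non-zeros. For $z\in\mathbb R^B$, the inactive pieces of block $\beta$ therefore satisfy

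$$\sum_j\langle z,x_{j\beta}\rangle^2\le\frac BK\sum_j\sum_iz_i^2(x_{j\beta})_i^2\le\frac BK\rho_\beta|z|^2 .$$

Squared spectral norms are subadditive over blocks of rows. By (5), $\|E_1\|_2^2\le2\mu/K$, and hence $\|U^TE_1\|_F^2\le2k\mu/K$.

Also by (5), $\|E_2\|_F^2\le(kB/K)\sum_\beta\rho_\beta\le2k\mu/K$.

Finally, (6) and Lemma 6 give

$$\|U^TE_3\|_F^2\le\sum_\tau\frac{2\mu}T\sum_{\beta:\ \tau\text{ not good}}\|U_\beta\|_F^2\le\frac{2\mu}K\sum_\beta\|U_\beta\|_F^2\le\frac{2k\mu}K .$$

The triangle inequality completes the proof. □

*Proof of Theorem 1.* Fix any $U$ with $k$ orthonormal columns, and write $\tilde x_j=\Psi_\tau^Ty_j$ for a column with seed $\tau$.

The weights satisfy $\omega_j\le2g$, $\sum_j\omega_j\nu_j^2\le2\sum_j\nu_j^2$ and $\|X'\|_F^2\le2\mu$. We also have $gk/K=k/L\le\gamma^2$. Lemma 7 and (7) therefore give, summing over the seeded columns,

$$\sum_j|U^Tx_j-\tilde x_j|^2=O(\gamma^2\mu),\qquad \sum_j\omega_j|U^Tx_j-\tilde x_j|^2=O(\gamma^2\mu).\tag{15}$$

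The sums $\sum_j|U^Tx_j|^2$ and $\sum_j\omega_j|U^Tx_j|^2$ are at most $2\mu$. By (15) and Cauchy–Schwarz, replacing $U^Tx_j$ with $\tilde x_j$ changes each of them by $O(\gamma\mu)$.

All columns of a group share the same $\Psi_\tau$. Summing the guarantee of Lemma 2 over the groups and using (7), we get

$$\Big|\sum_j(\omega_j-1)|\tilde x_j|^2\Big|\le\frac\gamma{\log K}\cdot O(\log K)\sum_j|y_j|^2=O(\gamma\mu).$$

Unseeded columns have weight one, and $U$ was arbitrary. Hence $\Delta(X,X')=O(\gamma\mu)$. Lemma 3 adds another $O(\gamma\mu)$ and leaves $O(k/\varepsilon^2)$ columns. The $s$ longest columns are unchanged, so $\Delta(A,S)=O(\gamma\mu)$.

The matrix $\widehat U_k$ maximises $\|U^TS\|_F^2$. Therefore

$$\|A-D^*\|_F^2-\|A-A_k\|_F^2=\max_U\|U^TA\|_F^2-\|\widehat U_k^TA\|_F^2\le2\Delta(A,S).$$

By Pythagoras' theorem and (15),

$$\|A-\widehat U_k\widehat W\|_F^2-\|A-D^*\|_F^2=\|\widehat U_k^TA-\widehat W\|_F^2=O(\gamma^2\mu).$$

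None of the constants in these error estimates depends on $c'$. Choose $c'$ so that both $\Delta(A,S)$ and the last expression are at most $\varepsilon\mu/3$. □

### 4.2 Computational Complexity

**Theorem 2.** *The algorithm in Figure 1 is deterministic and runs in time (3).*

*Proof.* We go through the steps, writing $N=\mathrm{nnz}(A)$.

The lengths, blocks, pieces, labels and groups are found by selection and bucket sorting in time $O(N+(m+n)L^{O(1)})$. The offsets cost $O(Nd\log B+mL^{O(1)})$. The widths of the active pieces sum to at most $2N$, so their slots and loads cost $O(Nd)$.

The Gram matrix of a group is a sum over its occupied slots, together with a contribution from block $0$. Suppose that $g'\le g$ columns of the group occupy a slot of width $h$. Since $h\ge g^{C_1}$, Lemma 1 computes that slot's contribution in time $O(dhg'g^{1/c})$. Over all groups and slots, this is $O(Ndg^{1/c})$. Block $0$ and the applications of Lemma 2 cost $O(nL^{O(1)})$.

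A group has $L^2$ columns of the same class, of which $O(L\log^2L)$ survive. The ungrouped columns contain $O(Tgm)$ non-zeros in total. Thus

$$\mathrm{nnz}(X')=O\big(N(\log^2L)/L+Tgm\big),$$

and Lemma 3 takes time $O(N\log^2L+(m+n)L^{O(1)})$. The SVD of $S$ costs $O(m(s+L)^2)$.

To form $\widehat W$, collect the active pieces with the same seed, block and width into batches of $g$. Since $k\le g$, Lemma 1 multiplies a batch by its slot of $\Psi_\tau^T$ in time $O(dhg^{1+1/c})$. The full batches cost $O(Ndg^{1/c})$ in total. There is at most one incomplete batch for each seed, block and width, and these cost $O(mL^{O(1)})$. Block $0$ costs $O(nBk)$, and the columns without seeds cost $O(mk(T+s))$.

The total coefficient of $N$ is

$$O(dg^{1/c})=O(\gamma^{-2}L^{5/c})=O\big(\varepsilon^{-2}(k/\varepsilon)^\eta\big),$$

which proves (3). □

The saving does not depend on packing many values into one real number. For input integers of $w$ bits, the work charged to $N$ in constructing $S$ uses integers of $O(w+\log(mnL))$ bits, provided that scale factors are applied to the small Gram matrices afterwards. We do not analyse rounding errors in the other steps.

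## 5 Example

No sharper analysis of selection by length could yield (2). Let $A$ consist of $s\ge k$ orthonormal columns and $N\ge4$ copies of a vector of length $1/2$ orthogonal to them. The algorithm of [25] discards all the copies. Its excess error is $N/4-1$, while $(1-p)\|A\|_F^2=N/4$. Hence, for any $s\ge k$, the factor in (1) cannot be reduced below $1$ for that algorithm.

## 6 Related Work

Frieze, Kannan and Vempala [17] and Drineas, Kannan and Mahoney [15] obtain additive error by sampling columns according to their squared lengths. Clarkson and Woodruff [9] obtain relative error in time $O(\mathrm{nnz}(A))+(m+n)\,\mathrm{poly}(k/\varepsilon)$. These algorithms are randomised and may fail.

Frequent Directions [19] is deterministic and takes time $O(mnk/\varepsilon)$. Its versions for sparse matrices in [18, 21] are randomised. Boutsidis and Woodruff [6] give a deterministic CUR decomposition in time $O(mn^3k/\varepsilon)$. The closest results to ours in form are those of Cohen et al. [10, 12], who select $O(k/\varepsilon^2)$ rescaled columns in deterministic polynomial time, and the deterministic coresets for sparse data of Feldman, Volkov and Rus [16]. These methods give relative error, which Theorem 1 does not give in general. Deterministic approximations of singular values and vectors of dense matrices by expander sampling appear in [5, 26].

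Alman and Vassilevska Williams [1], and the subsequent work [27], accelerate the computation of selected entries of thin products and the multiplication of a sparse matrix by a given thin matrix. We do not use these algorithms. Our selection step must work before the relevant subspace is known.

Several of our tools are borrowed. The hash tables are those of CountSketch [7], stacked as in [22], and Step 1 of Lemma 6 is the standard calculation in [24]. The regularisation in Lemma 2 follows the ridge leverage approach of [11]. Moment tensors were used to control all vectors of a random subspace in [3], and elementary symmetric polynomials under limited independence are studied in [20]. To our knowledge, the new ingredients are Lemma 6 and its combination with balanced seeds and offsets fitted to the data.

## 7 Conclusions

The factor $2\sqrt k$ in the bound of Zhang and Zhu can be replaced by any $\varepsilon>0$ by adding $O(k/\varepsilon^2)$ rescaled columns. For constant $\varepsilon$, these columns can be found deterministically with $O(k^\eta)$ operations per non-zero entry, for every fixed $\eta>0$, plus $\mathrm{poly}(k)$ operations per row and column.

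The exponent $C$ is large, so the result is theoretical, and we report no experiments. Running the algorithm with accuracy $\varepsilon/\kappa$ gives relative error $1+\varepsilon$ whenever $(1-p)\|A\|_F^2\le\kappa\|A-A_k\|_F^2$ with $\kappa\ge1$. We leave open whether an explicit deterministic algorithm can give relative error for all matrices in time (3).

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[3] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

[5] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, and D. P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. In *ITCS*, 2024.

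[6] C. Boutsidis and D. P. Woodruff. Optimal CUR matrix decompositions. In *STOC*, 2014.

[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[8] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21(3), 1996.

[9] K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

[10] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015.

[11] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

[12] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016. Full version: arXiv:1507.02268.

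[13] H. Cohn, R. Kleinberg, B. Szegedy, and C. Umans. Group-theoretic algorithms for matrix multiplication. In *FOCS*, 2005.

[14] S. Deerwester, S. T. Dumais, G. W. Furnas, T. K. Landauer, and R. Harshman. Indexing by latent semantic analysis. *Journal of the American Society for Information Science*, 41(6), 1990.

[15] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM Journal on Computing*, 36(1), 2006.

[16] D. Feldman, M. Volkov, and D. Rus. Dimensionality reduction of massive sparse datasets using coresets. In *NIPS*, 2016.

[17] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6), 2004.

[18] M. Ghashami, E. Liberty, and J. M. Phillips. Efficient Frequent Directions algorithm for sparse matrices. In *KDD*, 2016.

[19] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016.

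[20] P. Gopalan and A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing*, 16, 2020.

[21] Z. Huang. Near optimal Frequent Directions for sketching dense and sparse matrices. *Journal of Machine Learning Research*, 20(56), 2019.

[22] D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM*, 61(1), 2014.

[23] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

[24] J. Nelson and H. L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.

[25] D. Zhang and Z. Zhu. A fast approximate algorithm for large-scale latent semantic indexing. In *ICDIM*, 2008.

[26] *A faster deterministic weak regularity lemma*. arXiv:2612.09343.

[27] *Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications*. arXiv:2612.46974.
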